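# PPO-Clip Can Be Exponentially Faster Than PPO-KL: Towards a Computational Understanding of Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

The clipped objective of Proximal Policy Optimization (PPO-Clip) is usually regarded as a cheap substitute for a Kullback-Leibler trust region. We show that clipping changes which problems can be solved efficiently.

(i) Stochastic gradient ascent on the clipped objective finds a near-optimal policy in polynomial time whenever the policy features separate the *signs* of the advantages with a margin. No value function has to be representable. This holds for log-linear policies and wide smooth two-layer networks. In contextual bandits the algorithm is unmodified. In discounted MDPs with a covering initial distribution, it uses uniformly sampled actions and weight decay.

(ii) We construct MDPs with returns in $[0,1]$ on which unmodified PPO-Clip reaches return $1-3/n$ in time polynomial in $n$. Every method whose gradients are linear in the advantage obtains at most $2/n$ after $2^{n/20}$ steps, for any architecture and optimizer, once its gradients carry noise of size $2^{-n/20}$. This class contains policy gradient, natural policy gradient, TRPO, PPO-KL, and PPO-Clip with its outer minimum removed.

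## 1 Introduction

Policy optimization methods differ mainly in how they limit the size of an update. Natural policy gradient (NPG; Kakade 2001) uses the Fisher metric, and TRPO (Schulman et al. 2015) imposes a Kullback-Leibler constraint. PPO (Schulman et al. 2017) either penalizes this divergence (PPO-KL) or clips the probability ratio (PPO-Clip). Of these, PPO-Clip has become the default in practice.

Under function approximation, NPG and PPO-KL reach a globally optimal policy when the features can represent the $Q$ function of every policy (Liu et al. 2019; Agarwal et al. 2021). Huang et al. (2024) obtain a guarantee of the same kind for a variant of PPO-Clip. They read the clipped objective as a hinge loss, and find that the clipping range enters only the constant in their rate. Later analyses control clipping as a perturbation of an unclipped update (Jin, Li, and Wang 2024; Döring et al. 2026; Dai, Liu, and Wen 2026; A. Huang et al. 2026). Appendix E discusses related work further. These results show that clipping need not hurt, and they leave a basic question open: *Is there a problem that PPO-Clip solves efficiently and its unclipped relatives cannot?*

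We prove that there is. The hinge loss suggests that PPO-Clip is a classifier, and a classifier should need only the signs of the advantages to be representable. We confirm this for gradient ascent on the clipped objective itself. We then show that no method that is linear in the advantage has the same property.

**Our Contributions.**

- We replace realizability of the $Q$ functions by a one-sided margin condition. Under it, the last iterate of PPO-Clip is near-optimal after polynomially many samples and gradient steps (Theorems 1 and 2). These counts do not depend on the number of states or parameters. The analysis allows active clipping and batch reuse.
- We prove an exponential separation between PPO-Clip and all advantage-linear methods, with a gap that covers almost the whole range of returns (Theorem 3). To our knowledge, it is the first separation of clipping from a KL penalty that holds against every architecture.
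- We trace the separation to the outer minimum in the clipped objective. We also show that a separation exists at every fixed clipping range (Proposition 1).

## 2 Preliminaries

**Markov Decision Processes.** We work with an MDP $(\mathcal S,\mathcal A,\mathcal P,R,\gamma,\mu)$ with countable $\mathcal S$, finite $\mathcal A$, rewards in $[0,1]$, and $\gamma\in[0,1)$. The case $\gamma=0$ is a contextual bandit. Values are normalized:
$$Q^\pi(s,a)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{i\ge0}\gamma^iR(s_i,a_i)\ \Big|\ s_0=s,\ a_0=a\Big].$$
Thus $V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a)$ lies in $[0,1]$, and $A^\pi=Q^\pi-V^\pi$ lies in $[-1,1]$. The return is $J(\pi)=\mathbb E_\mu V^\pi$. Let $P^\pi$ be the state transition kernel of $\pi$, and let $\nu_\pi=(1-\gamma)\mu(I-\gamma P^\pi)^{-1}$. We fix a deterministic optimal policy $\pi^*$ and write $V^*,P^*,\nu^*$ for its value, kernel and state distribution.

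**Proximal Policy Optimization.** Let $\pi_t=\pi_{\theta_t}$ be the current policy, with corresponding $V_t,A_t,\nu_t$. Put $\rho=\pi_\theta(a|s)/\pi_t(a|s)$, and let $\mathrm{clip}(\rho)$ be its projection onto $[1-\epsilon,1+\epsilon]$. The two PPO objectives are
$$L^{\rm clip}(\theta)=\mathbb E\big[\min\{\rho A_t,\ \mathrm{clip}(\rho)A_t\}\big],\qquad L^{\rm KL}(\theta)=\mathbb E\big[\rho A_t-c\,\mathrm{KL}\big].\tag{1}$$
Here $s\sim\nu_t$, and KL is the divergence between $\pi_t(\cdot|s)$ and $\pi_\theta(\cdot|s)$ in either direction.

**Neural Networks.** Policies have the form $\pi_\theta(a|s)\propto\exp f_\theta(s,a)$, where for all $\theta,s,a$,
$$f_0(s,a)=0,\qquad\|\nabla f_\theta(s,a)\|\le1,\qquad\|\nabla^2f_\theta(s,a)\|\le\beta\le1 .$$
The *features* are $\phi(s,a)=\nabla f_\theta(s,a)|_{\theta=0}$. Log-linear policies have $\beta=0$. If $\|(s,a)\|\le1$ and $|\sigma'|,|\sigma''|\le1$, the width-$m$ network
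$$f_\theta(s,a)=\frac1{\sqrt m}\sum_{i=1}^m\pm\Big[\sigma\big((\alpha_i+\theta_i)^\top(s,a)\big)-\sigma\big(\alpha_i^\top(s,a)\big)\Big]$$
has $\beta=m^{-1/2}$. The output signs and the initial weights $\alpha_i$ are fixed.

**Assumption 1 (Sign Separability).** There is $\kappa\in(0,1]$ such that every policy $\pi$ admits a vector $w$ with $\|w\|\le1$ and
$$A^\pi(s,a)\,\Big\langle w,\ \phi(s,a)-\sum_{a'}\pi(a'|s)\phi(s,a')\Big\rangle\ \ge\ \kappa\,A^\pi(s,a)^2\qquad\text{for all }s,a.\tag{2}$$

If $Q^\pi=\langle\omega_\pi,\phi\rangle$ with $\|\omega_\pi\|\le1/\kappa$, then (2) holds with equality. Realizability of this kind underlies Liu et al. (2019) and Huang et al. (2024). Assumption 1 keeps only an inequality.

With two actions, it holds whenever the greedy policies are linear classifiers with margin $\kappa$, however irregular the advantage magnitudes are. In a two-action contextual bandit, it suffices that the *optimal policy* is such a classifier.

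**Assumption 2 (Coverage).** $\nu^*\le C\mu$ for some $C<\infty$.

**Notations:** $x_+=\max\{x,0\}$, and $O(\cdot)$ hides only absolute constants. Matrix-valued parameters carry the Frobenius inner product.

## 3 Clipped and Advantage-Linear Objectives

**PPO-Clip as a Hinge Loss.** We use the following identity from Huang et al. (2024) and the works cited there:
$$\min\{\rho A,\ \mathrm{clip}(\rho)A\}=A+\epsilon|A|-h(A,\rho),\qquad h(A,\rho):=\big(\epsilon|A|-A(\rho-1)\big)_+ .\tag{3}$$
Ascent on $L^{\rm clip}$ is therefore descent on the mean of $h$. A sample with $h=0$ contributes zero gradient.

**Advantage-Linear Methods.** The loss $h$ is nonlinear in $A$, whereas $L^{\rm KL}$ is affine in $A$. The next definition adapts correlational statistical queries (Kearns 1998; Bshouty and Feldman 2002) to MDPs.

**Definition 1.** A *linear query* consists of two policies $\pi,\pi'$ and two maps $H,H'$ into the unit ball of a Euclidean space of any dimension. Its value is
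$$\Phi=\mathbb E_{s\sim\nu_{\pi'}}\sum_a\Big[Q^\pi(s,a)H(s,a)+\mathbb E_{s'\sim\mathcal P(\cdot|s,a)}H'\big(s,a,R(s,a),s'\big)\Big].\tag{4}$$
An answer is *$\tau$-accurate* if it lies within distance $\tau$ of $\Phi$. It is *$\tau$-Gaussian* if it equals $\Phi$ plus independent $\mathcal N(0,\tau^2I)$ noise. An *advantage-linear method* is an adaptive randomized algorithm, with unlimited computation, that accesses the MDP only through such answers and then outputs a policy.

Since $A^\pi$ is linear in $Q^\pi$, the following are linear queries for every architecture, after division by a bound on the integrand:

- returns, policy gradients, Fisher matrices, entropies and KL divergences;
- values and derivatives of $L^{\rm KL}$ and of $\mathbb E[\mathrm{clip}(\rho)A_t]$;
- gradients of a least-squares fit to an affine function of $Q^\pi$ or $A^\pi$;
- one-step temporal-difference updates.

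The class therefore contains the population versions of policy gradient, NPG, TRPO and PPO-KL, with a perfect critic and any optimizer.

## 4 Global Optimality of PPO-Clip

### 4.1 The Algorithm

**Algorithm 1: PPO-Clip.** Set $\theta_0=0$. For $t=0,\dots,T-1$:

1. Draw $N$ independent pairs $(s,a)$ with $s\sim\nu_t$. The action is drawn from $\pi_t(\cdot|s)$ (*on-policy*) or uniformly (*exploratory*).
2. For each pair, form an estimate $\hat A\in[-1,1]$ with $\mathbb E\big[|\hat A-A_t(s,a)|\mid\theta_t\big]\le\tau$.
3. Set $u_0=0$ and $u_{k+1}=u_k-\eta g_k$ for $0\le k<K$. Here $-g_k$ is the gradient at $\theta_t+u_k$ of the clipped objective on a minibatch drawn uniformly, and independently at each step, from the $N$ samples.
4. Set $\theta_{t+1}=(1-\lambda)(\theta_t+u_K)$.

With on-policy actions and $\lambda=0$, this is the usual algorithm. In the *oracle version*, $-g_k$ is instead any vector within distance $\tau$ of the population gradient of $L^{\rm clip}$. Our guarantees hold for both versions.

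One integer $K\ge\max\{10^5,\kappa^{-2},|\mathcal A|,(1-\gamma)^{-1}\}$ determines the configuration:
$$\zeta=(\kappa^2K)^{-1/4},\quad\epsilon=K^{-3},\quad\eta=\epsilon\zeta,\quad N=K^2,\quad\tau\le K^{-1},\quad\beta\le K^{-3}.\tag{5}$$
For networks, the last condition means $m\ge K^6$. Step 2 can be implemented by averaging $K^2$ rollouts from $(s,a)$ and $K^2$ from $s$, each stopped at a geometric time.

### 4.2 Convergence Guarantees

**Theorem 1 (Contextual Bandits).** *Let $\gamma=0$ and suppose Assumption 1 holds. Run on-policy PPO-Clip with (5), $\lambda=0$ and $T=\lceil3K^3\log K\rceil$. Then*
$$\mathbb E\big[J(\pi^*)-J(\pi_T)\big]=O\!\left(\frac{|\mathcal A|\log^2K}{(\kappa^2K)^{1/4}}\right).$$

In an MDP, an optimal action can have negative advantage early on and become very unlikely. We therefore sample actions uniformly, as Huang et al. (2024) do in their actor update, and we add weight decay.

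**Theorem 2 (Discounted MDPs).** *Suppose Assumptions 1 and 2 hold. Run exploratory PPO-Clip with (5) and*
$$\lambda=\frac{\epsilon}{4\log K},\qquad T=MW,\qquad M=\Big\lceil\frac{\log K}{1-\gamma}\Big\rceil,\qquad W=\Big\lceil\frac{2\log K}{\lambda}\Big\rceil .$$
*Then*
$$\mathbb E\big[J(\pi^*)-J(\pi_T)\big]=O\!\left(\frac{C|\mathcal A|\log^4K}{(1-\gamma)^3(\kappa^2K)^{1/4}}\right).$$
*In particular, error $\delta$ is reached with $\mathrm{poly}\big(C,|\mathcal A|,\kappa^{-1},(1-\gamma)^{-1},\delta^{-1}\big)$ samples and gradient steps.*

The proofs are in Appendices A–C. They rest on three ideas.

(i) *A loss far below the margin.* The inner loop drives the expected hinge loss down to $O(\epsilon\zeta\log K)$.

(ii) *No cancellation between states.* Since $h\ge0$, a gain at one state cannot hide a loss at another. Up to a small total error, every action moves by a factor $1\pm\epsilon$ or more in the direction of its advantage.

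(iii) *No persistent advantage.* A probability cannot keep growing at this rate. So within every window of $W$ iterations, each positive advantage becomes small at some time. Each window then acts as one step of value iteration.

## 5 An Exponential Separation

### 5.1 The Hard MDPs

Let $n$ be a multiple of 8, let $d=2n$, and let $S\subset\{1,\dots,d\}$ be a hidden set of size $n$. For $x\in\{\pm1\}^d$, put $z=\sum_{i\in S}x_i$. With the odd integer $n'=3n/4+1$, define
$$\psi_S(x)=\frac{\sin\big(n'\arcsin(z/n)\big)}{n'z/n}\prod_{i\in S}x_i,\qquad\Delta_S(x)=\psi_S(x)-\frac56,$$
where the fraction equals 1 at $z=0$. Set
$$b=\frac1{48}\binom n{n/2}2^{-n}=\Theta(n^{-1/2}),\qquad L=\lceil n/b\rceil,\qquad1-\gamma=\frac b{nL}.$$

The MDP $\mathcal M_S$ is a random walk with side information. A state is a pair $(\ell,x)$ with level $\ell\in\{0,\dots,L\}$. The initial distribution is uniform, and $x$ is redrawn uniformly and independently at every step. Levels $0$ and $L$ are absorbing. The reward is 1 at level $L$ and 0 elsewhere. From any other level, action $a\in\{0,1\}$ moves one level up with probability
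$$q_S(x,a)=\frac12-b+\frac a4\Delta_S(x),$$
and one level down otherwise.

For PPO-Clip we use the log-linear policy with $\phi((\ell,x),a)=a\,xx^\top/d$. These features do not depend on $S$.

### 5.2 The Separation Theorem

**Theorem 3 (Exponential Separation).** *Let $n$ be sufficiently large. Every $\mathcal M_S$ has $(1-\gamma)^{-1}=O(n^3)$ and satisfies Assumptions 1 and 2 with $\kappa=n^{-2}$ and $C=O(n^{3/2})$. Moreover:*

*(i) For every $S$, on-policy PPO-Clip, configured as in Theorem 1 with $K=\mathrm{poly}(n)$, attains*
$$\mathbb E\,J(\pi_T)\ge1-3/n .$$
*This holds with samples, and also with arbitrary $1/K$-accurate gradients.*

*(ii) Let $S$ be uniformly random and $\tau=2^{-n/20}$. Every advantage-linear method that receives at most $2^{n/20}$ $\tau$-Gaussian answers outputs a policy $\hat\pi$ with*
$$\mathbb E\,J(\hat\pi)\le2/n .$$
*The same holds for a suitable choice of $\tau$-accurate answers.*

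*(iii) With exact gradients and the log-linear policy above, started at $\theta=0$, policy gradient, NPG, TRPO (a line search along the natural gradient), and gradient ascent on $L^{\rm KL}$ have $J(\pi_t)\le1/n$ for all $t$. This holds for all step sizes and penalty coefficients.*

In particular, no advantage-linear method can match Theorem 2. The proof is in Appendix D and has two ingredients. First, the *sign* of $\Delta_S$ is that of the quadratic $2-z^2$, while its *correlations* with low-degree polynomials are those of the constant $-5/6$. Second, the walk amplifies a small difference in drift into a difference in return of almost 1.

Theorem 3(i) uses a small clipping range. Part (ii) holds against all architectures, so the next result gives a separation at every fixed range, including the customary $\epsilon=0.2$.

**Proposition 1 (Fixed Clipping Range).** *Fix $\epsilon\in(0,1)$, and use the logits $f_\theta((\ell,x),a)=(2a-1)\operatorname{arsinh}\langle\theta,xx^\top/d\rangle$. From $\theta=0$, run $K$ steps of projected gradient ascent on the clipped objective of the uniform policy, with $1/K$-accurate gradients. Let $\hat\pi$ play the most likely action of a uniformly chosen iterate. For suitable $K=\mathrm{poly}(n)$, step size and projection radius, $\mathbb E\,J(\hat\pi)\ge1-3/n$ on every $\mathcal M_S$.*

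### 5.3 Understanding the Clipping Mechanism

**The Role of the Minimum.** We have
$$\min\{\rho A,\ \mathrm{clip}(\rho)A\}=\tfrac12\big(\rho+\mathrm{clip}(\rho)\big)A-\tfrac12|A|\,\big|\rho-\mathrm{clip}(\rho)\big| .$$
Only the last term is nonlinear in $A$. The objective $\mathbb E[\mathrm{clip}(\rho)A]$ also removes the incentive for large ratios, yet it is subject to Theorem 3(ii). So the benefit identified here comes from the minimum, and limiting the step does not produce it.

**How PPO-Clip Finds the Hidden Set.** In $\mathcal M_S$, action 1 is better exactly when $z=0$. The first gradient of PPO-Clip is the policy gradient. It lowers the probability of action 1 everywhere and carries no information about $S$.

Once the ratios reach $1\pm\epsilon$, all samples with $z\ne0$ are clipped. The remaining gradient is proportional to $\mathbb E[xx^\top\mid z=0]$. Its off-diagonal entries equal $-1/(n-1)$ on pairs inside $S$ and vanish elsewhere. Clipping silences the samples that are already treated correctly, as a perceptron does, and the remaining samples reveal $S$.

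**The Effect of the Clipping Range.** In the regime of Huang et al. (2024), the inner step size tends to zero while the number of inner steps stays fixed. With bounded advantages, the ratios then eventually never reach the threshold. Outside that regime, the clipping range can affect much more than a constant. By Theorem 3, setting $\epsilon=\infty$ turns a polynomial number of steps into an exponential one.

## 6 Concluding Remarks

PPO-Clip attains global optimality when only the signs of the advantages are representable, and no advantage-linear method does so efficiently. The results have four limitations.

(i) The polynomials have large degrees. Theorems 1 and 2 use a small clipping range and, for networks, smooth activations and a large width.

(ii) The advantage estimates must be accurate, which is more than being unbiased.

(iii) Theorem 3(ii) is a query lower bound. It does not cover algorithms that extract information from the sampling noise of small or reused batches (Abbe et al. 2021; Dandi et al. 2024).

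(iv) Other objectives that are nonlinear in the advantage may also escape the lower bound.

# Appendix

## A Analysis of the Inner Loop

Put $D=5\eta K$ and $\Lambda=20K\log K$. Configuration (5) gives
$$K^{-1}\le\zeta\le1,\qquad\epsilon\le D\le\tfrac13,\qquad D^2\le25\eta/K,\qquad D\tau\le5\eta,\qquad\kappa\sqrt K=\zeta^{-2}.\tag{6}$$

Write $\rho(u)=\pi_{\theta_t+u}(a|s)/\pi_t(a|s)$. The bounds on $f_\theta$ imply $\|\nabla\log\pi_\theta\|\le2$ and $\|\nabla^2\log\pi_\theta\|\le2\beta+1\le3$. Hence, on the ball $\mathcal B=\{u:\|u\|\le D\}$,
$$\tfrac12\le\rho\le2,\qquad\|\nabla\rho\|\le4,\qquad|\rho-1|\le4D,\qquad\|\nabla^2\rho\|\le14 .\tag{7}$$
By induction, $\|g_k\|\le5$ and $\|u_k\|\le5\eta k$. So $u_0,\dots,u_K$ lie in $\mathcal B$.

Let $F_t(u)=\mathbb E\,h(A_t(s,a),\rho(u))$, with $(s,a)$ distributed as in Step 1 of Algorithm 1.

**Lemma 1 (Small Hinge Loss).** *Under Assumption 1 and (5), if $\|\theta_t\|\le\Lambda$, then $\mathbb E[F_t(u_K)\mid\theta_t]=O(\eta\log K)$.*

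*Proof.* **Step 1: a comparator.** Let $w$ satisfy (2) for $\pi_t$, and let $u^*=\eta\sqrt K\,w\in\mathcal B$. The vector $\nabla\rho(0)$ differs from the centered feature in (2) by at most $2\beta\Lambda$. Taylor's theorem gives, at every $(s,a)$,
$$A_t\big(\rho(u^*)-1\big)\ge\eta\kappa\sqrt K A_t^2-2\beta\Lambda\eta\sqrt K-7\eta^2K\ge\eta\zeta^{-2}A_t^2-\eta .$$
Also $\epsilon y-\eta\zeta^{-2}y^2\le\epsilon^2\zeta^2/(4\eta)=\eta/4$ for every real $y$. Therefore
$$h\big(A_t(s,a),\rho(u^*)\big)\le2\eta\qquad\text{for all }s,a.\tag{8}$$

**Step 2: optimization.** In the oracle version, let $F=F_t$. In the sample version, condition on the batch and let $F(u)$ be the batch average of $h(\hat A,\rho(u))$. Let $\partial F$ be the gradient, with clipped samples contributing zero. Since $h$ is convex and 1-Lipschitz in $\rho$, (7) gives
$$F(v)\ge F(u)+\langle\partial F(u),v-u\rangle-28D^2\qquad(u,v\in\mathcal B).$$
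The conditional mean of $g_k$ is within $\tau$ of $\partial F(u_k)$. Let $v\in\mathcal B$ be determined before step $k$. Expanding $\|u_{k+1}-v\|^2$ yields
$$\mathbb E[F(u_k)-F(v)]\le\frac{\mathbb E\|u_k-v\|^2-\mathbb E\|u_{k+1}-v\|^2}{2\eta}+23\eta,\tag{9}$$
because $25\eta/2+28D^2+2D\tau\le23\eta$. For $k=K$, we use one fictitious extra step.

We pass to the last iterate by the argument of Shamir and Zhang (2013). Let $\bar F_j$ be the average of $\mathbb EF(u_k)$ over $j\le k\le K$. Summing (9) with $v=u^*$ gives $\bar F_0\le F(u^*)+24\eta$. Summing from $k=j$ with $v=u_j$ gives $\bar F_j\le\mathbb EF(u_j)+23\eta$. Hence
$$(K-j)\bar F_{j+1}=(K-j+1)\bar F_j-\mathbb EF(u_j)\le(K-j)\bar F_j+23\eta .$$
It follows that
$$\mathbb EF(u_K)=\bar F_K\le F(u^*)+24\eta+23\eta(1+\log K).$$
Together with (8), this proves the oracle version.

**Step 3: sampling errors.** On $\mathcal B$, replacing $\hat A$ by $A_t$ changes $h$ by at most $(\epsilon+4D)|\hat A-A_t|$. The expectation of this bound is at most $5D\tau\le25\eta$.

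It remains to compare $F_t$ with the batch average $\hat F$ formed from the true advantages. Replacing $\rho(u)-1$ by $\langle\nabla\rho(0),u\rangle$ changes each of them by at most $7D^2$. Each loss is then a 1-Lipschitz function of a linear form in $u$ whose coefficient has norm at most 2. Symmetrization, contraction and the Rademacher bound for linear classes (Shalev-Shwartz and Ben-David 2014, Chapter 26) give
$$\mathbb E\sup_{u\in\mathcal B}\big(F_t(u)-\hat F(u)\big)\le\frac{4D}{\sqrt N}+14D^2=O(\eta).$$
Adding these errors to the bound of Step 2, and using (8), completes the proof. ∎

## B Proof of Theorem 1

**Lemma 2 (Progress at One State).** *Let $r\in\mathbb R^{\mathcal A}$. Let $p_0,\dots,p_T$ be positive distributions on $\mathcal A$, with $p_0$ uniform. Put*
$$e_t=\sum_ap_t(a)\,h\big(r(a)-\langle p_t,r\rangle,\ p_{t+1}(a)/p_t(a)\big).$$
*If $(1+\epsilon)^T\ge2|\mathcal A|$, then $\max_ar(a)-\langle p_T,r\rangle\le(2|\mathcal A|+1)\sum_{t<T}e_t$.*

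*Proof.* Let $a^*$ maximize $r$. Put $E=\sum_{t<T}e_t$ and $\alpha=\min_{t<T}\big(r(a^*)-\langle p_t,r\rangle\big)\ge0$.

Since $h(A,\rho)\ge-A(\rho-1)$, we have $\langle p_{t+1}-p_t,r\rangle\ge-e_t$. So the final gap is at most $\alpha+E$.

If $\alpha>0$, the term $a=a^*$ of $e_t$ gives $p_{t+1}(a^*)\ge(1+\epsilon)p_t(a^*)-e_t/\alpha$. Iterating,
$$1\ge p_T(a^*)\ge(1+\epsilon)^T\big(|\mathcal A|^{-1}-E/\alpha\big).$$
Hence $\alpha\le2|\mathcal A|E$. ∎

*Proof of Theorem 1.* The choice of $T$ gives $\|\theta_t\|\le TD\le\Lambda$ and $(1+\epsilon)^T\ge2K\ge2|\mathcal A|$. Apply Lemma 2 at each state, with $r=R(s,\cdot)$ and $p_t=\pi_t(\cdot|s)$. The $\mu$-average of $e_t$ is $F_t(u_K)$. By Lemma 1, the expected gap is $O(|\mathcal A|T\eta\log K)=O(|\mathcal A|\zeta\log^2K)$. ∎

## C Supporting Lemmas and Proof of Theorem 2

Let $\pi_t^+=\pi_{\theta_t+u_K}$ be the policy before weight decay, and let $\rho_t=\pi_t^+/\pi_t$. Define
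$$e_t(s)=|\mathcal A|\eta+\sum_ah\big(A_t(s,a),\rho_t(s,a)\big).$$
By induction, $\|\theta_t\|+D\le D/\lambda\le\Lambda$. Lemma 1 thus applies in every iteration. Since actions are sampled uniformly,
$$\mathbb E\big[\mathbb E_{\nu_t}e_t\big]=O(|\mathcal A|\eta\log K).\tag{10}$$

### C.1 Supporting Lemmas

**Lemma 3 (Effect of Weight Decay).** *At every $(s,a)$,*
$$\log\pi_{t+1}\ge(1-\lambda)\log\pi_t^+-0.27\epsilon\qquad\text{and}\qquad|\pi_{t+1}-\pi_t^+|\le\epsilon\pi_t+\eta .$$

*Proof.* Let $\theta=\theta_t+u_K$. The function $c\mapsto f_{c\theta}(s,a)$ vanishes at 0, and its second derivative is bounded by $\beta\Lambda^2$. Comparing it with its chord on $[0,1]$ gives
$$|f_{(1-\lambda)\theta}-(1-\lambda)f_\theta|\le\tfrac12\lambda\beta\Lambda^2\le\frac{50\epsilon\log K}K\le0.01\epsilon .$$
The normalizer $\sum_a\pi_t^+(a|s)^{1-\lambda}$ lies between 1 and $|\mathcal A|^\lambda\le K^\lambda=e^{\epsilon/4}$. Therefore
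$$e^{-0.27\epsilon}(\pi_t^+)^{1-\lambda}\le\pi_{t+1}\le e^{0.02\epsilon}(\pi_t^+)^{1-\lambda},$$
which proves the first claim.

For $p\in[0,1]$, the weighted AM-GM inequality gives $p\le p^{1-\lambda}\le K^\lambda(p+\lambda/K)$. So $|\pi_{t+1}-\pi_t^+|\le\frac\epsilon2\pi_t^++\epsilon/K$. The second claim follows from $\pi_t^+\le2\pi_t$ and $\epsilon/K\le\eta$. ∎

**Lemma 4 (Approximate State-Wise Improvement).**
$$\mathbb E\big[\mathbb E_\mu(V_t-V_{t+1})_+\big]=O\Big(\frac{|\mathcal A|\eta\log K}{1-\gamma}\Big).$$

*Proof.* Fix a state. Since $\sum_a\pi_tA_t=0$, the definition of $h$ gives
$$\sum_a\pi_t^+A_t=\sum_a\pi_tA_t(\rho_t-1)\ge\epsilon\sum_a\pi_t|A_t|-\sum_ah(A_t,\rho_t).$$
By Lemma 3, $\sum_a\pi_{t+1}A_t\ge-e_t$. The performance difference identity (Kakade and Langford 2002) reads
$$V_{t+1}-V_t=(I-\gamma P^{\pi_{t+1}})^{-1}\sum_a\pi_{t+1}(a|\cdot)A_t(\cdot,a).$$
Hence $\mathbb E_\mu(V_t-V_{t+1})_+\le(1-\gamma)^{-1}\mathbb E_{\nu_{t+1}}e_t$.

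We now replace $\nu_{t+1}$ by $\nu_t$. By (7), Lemma 3 and $|\mathcal A|\le K$, we have $\|\pi_{t+1}(\cdot|s)-\pi_t(\cdot|s)\|_1=O(D)$ for all $s$. Coupling the two trajectories gives $\|\nu_{t+1}-\nu_t\|_1=O(D/(1-\gamma))$. Also $\|e_t\|_\infty=O(|\mathcal A|D)$. The replacement therefore costs $O(|\mathcal A|D^2/(1-\gamma))$. This is $O(|\mathcal A|\eta)$ by (6) and $K\ge(1-\gamma)^{-1}$. Now apply (10). ∎

**Lemma 5 (No Persistent Advantage).** *For every set $\mathcal I$ of $W$ consecutive iterations and every $(s,a)$,*
$$\min_{t\in\mathcal I}A_t(s,a)\le\sum_{t\in\mathcal I}e_t(s).$$

*Proof.* Let $\alpha$ be the minimum. We may assume $\alpha>0$. For $t\in\mathcal I$, the definition of $h$ gives $\rho_t\ge1+\epsilon-e_t/\alpha$. The logarithm is 2-Lipschitz on $[\frac12,\infty)$, so
$$\log\rho_t\ge\log(1+\epsilon)-2e_t/\alpha .$$
Let $x_t=-\log\pi_t(a|s)$. By Lemma 3,
$$x_{t+1}\le(1-\lambda)(x_t-\log\rho_t)+0.27\epsilon\le(1-\lambda)x_t-\frac\epsilon2+\frac{2e_t}\alpha .$$
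Put $y_t=x_t+\epsilon/(2\lambda)=x_t+2\log K$. Then $y_{t+1}\le(1-\lambda)y_t+2e_t/\alpha$.

Since $|f_{\theta_t}|\le\Lambda$, we always have $3\le y_t\le3\log K+2\Lambda\le K^2$. Moreover $(1-\lambda)^W\le K^{-2}$. Iterating over $\mathcal I$ gives $3\le1+2\alpha^{-1}\sum_{t\in\mathcal I}e_t(s)$, as required. ∎

### C.2 Proof of Theorem 2

For $0\le j<M$, let $\mathcal I_j=\{jW,\dots,(j+1)W-1\}$. Define the nonnegative functions
$$G_j=V^*-V_{jW},\qquad U_j=\sum_{t\in\mathcal I_j}(V_t-V_{t+1})_+,\qquad E_j=\sum_{t\in\mathcal I_j}e_t,$$
and let $G_M=V^*-V_T$.

Fix $s$. Lemma 5 provides $t\in\mathcal I_j$, depending on $s$, with $A_t(s,\pi^*(s))\le E_j(s)$. The Bellman equations give
$$V^*(s)-V_t(s)=A_t(s,\pi^*(s))+\gamma P^*(V^*-V_t)(s).$$
At all states, $V^*-V_t\le G_j+U_j$ and $G_{j+1}\le V^*-V_t+U_j$. Since $s$ was arbitrary,
$$G_{j+1}\le\gamma P^*G_j+(I+\gamma P^*)U_j+E_j .$$

For every $i\ge0$, Assumption 2 gives $\mu(\gamma P^*)^i(I+\gamma P^*)\le\nu^*/(1-\gamma)\le C\mu/(1-\gamma)$. Unrolling the recursion and using $G_0\le1$,
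$$J(\pi^*)-J(\pi_T)\le\gamma^M+\frac C{1-\gamma}\sum_{t<T}\mathbb E_\mu\big[(V_t-V_{t+1})_++e_t\big].$$
By Lemma 4, (10) and $\mu\le\nu_t/(1-\gamma)$, each summand has expectation $O(|\mathcal A|\eta\log K/(1-\gamma))$. Finally, $\gamma^M\le1/K\le\zeta$ and $T\eta=O(\zeta\log^3K/(1-\gamma))$. ∎

## D Supporting Lemmas and Proof of Theorem 3

### D.1 Supporting Lemmas

Throughout, $x$ is uniform on $\{\pm1\}^d$, and $\mathbb E_S$ averages over sets of size $n$.

**Lemma 6 (The Hidden Function).**

*(a) If $z=0$, then $\Delta_S(x)=1/6$. Otherwise $-3/2\le\Delta_S(x)\le-1/6$.*

*(b) The Fourier expansion of $\psi_S$ involves only sets $U\subseteq S$ with $|U|\ge n/4$.*

*(c) For every fixed map $H$ from the cube into a Euclidean unit ball, $\mathbb E_S\|\mathbb E_x[\psi_S(x)H(x)]\|^2\le2^{-n/4}$.*

*Proof.* (a) If $z=0$, then $\psi_S=\prod_{i\in S}x_i=(-1)^{n/2}=1$. Otherwise $|z|\ge2$, so $|\psi_S|\le n/(2n')<2/3$.

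(b) For odd $n'$, $\sin(n'\vartheta)$ is an odd polynomial of degree $n'$ in $\sin\vartheta$. So the fraction in $\psi_S$ is a polynomial of degree $3n/4$ in $(x_i)_{i\in S}$. Multiplication by $\prod_{i\in S}x_i$ replaces each multilinear monomial by its complement in $S$.

(c) We have $|\psi_S|\le1$. By (b), Parseval and Cauchy-Schwarz,
$$\|\mathbb E_x[\psi_SH]\|^2\le\sum_{|U|\ge n/4}\mathbf 1\{U\subseteq S\}\,\|\hat H(U)\|^2 .$$
Now use $\Pr(U\subseteq S)\le2^{-|U|}$ and $\sum_U\|\hat H(U)\|^2\le1$. ∎

By (a), $q_S\in[0,1]$ and $\mathbb E_x\max_aq_S(x,a)=\frac12+b$.

Under any policy $\pi$, the level is a Markov chain with upward probabilities
$$\bar q_S^\pi(\ell)=\mathbb E_x\sum_a\pi(a|\ell,x)\,q_S(x,a).$$
Under $\nu_\pi$, the vector $x$ is uniform and independent of $\ell$. Let $v^\pi(\ell)=\mathbb E_xV^\pi(\ell,x)$. Then $v^\pi(0)=0$ and $v^\pi(L)=1$. The function $v^\pi$ is nondecreasing, because a walk from $\ell<L$ earns nothing before it reaches $\ell+1$ with a fresh $x$.

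For $0<\ell<L$,
$$Q^\pi((\ell,x),a)=\gamma v^\pi(\ell-1)+c^\pi(\ell)\,q_S(x,a),\qquad c^\pi(\ell):=\gamma\big(v^\pi(\ell+1)-v^\pi(\ell-1)\big)\in[0,1].\tag{11}$$
At the absorbing levels the advantage is zero, and we set $c^\pi=0$. Telescoping gives $\sum_\ell c^\pi(\ell)\ge\gamma$. Since $\nu_\pi\ge(1-\gamma)\mu$,
$$\bar c^\pi:=\mathbb E_{\nu_\pi}c^\pi(\ell)\ge c_{\min}:=\frac{\gamma(1-\gamma)}{L+1}=\Theta(n^{-9/2}).\tag{12}$$

**Lemma 7 (Amplification).**

*(a) If $\bar q_S^\pi(\ell)\le(1-b)/2$ for all $0<\ell<L$, then $J(\pi)\le1/n$.*

*(b) Let $\pi$ be a random policy that ignores $\ell$, and define its deficit as $\frac12+b-\bar q_S^\pi\ge0$. If the expected deficit is at most $b/(2n)$, then $\mathbb EJ(\pi)\ge1-3/n$.*

*Proof.* (a) Let $r=(1-b)/(1+b)$. Along the walk, $r^{L-\ell}$ is a supermartingale. So level $L$ is reached from $\ell$ with probability at most $r^{L-\ell}$. The average over $\ell$ is at most $1/(L(1-r))\le1/(Lb)\le1/n$.

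(b) By Markov's inequality, $\bar q_S^\pi\ge(1+b)/2$ with probability at least $1-1/n$. On this event, the mirror image of (a) shows that the walk is absorbed at 0 with probability at most $1/n$. Its drift is at least $b$, so its mean absorption time is at most $L/b$. Since $\gamma^i\ge1-(1-\gamma)i$,
$$J(\pi)\ge1-\frac1n-(1-\gamma)\frac Lb=1-\frac2n .$$
Finally, $(1-1/n)(1-2/n)\ge1-3/n$. ∎

Let $\mathcal M_0$ be the MDP obtained by replacing $\psi_S$ with 0, and mark its quantities with the subscript 0. Every policy has $\bar q_0^\pi\le\frac12-b$. Put $\delta_S^\pi=\max_{0<\ell<L}|\bar q_S^\pi(\ell)-\bar q_0^\pi(\ell)|$.

**Lemma 8 (Linear Queries Do Not See $S$).** *For every fixed policy $\pi$ and every fixed linear query,*
$$\mathbb E_S(\delta_S^\pi)^2\le\frac L{16}\,2^{-n/4},\qquad\mathbb E_S\|\Phi_S-\Phi_0\|^2\le\Gamma^2:=\frac{16L}{(1-\gamma)^2}\,2^{-n/4}.$$

*Proof.* We have $\bar q_S^\pi(\ell)-\bar q_0^\pi(\ell)=\frac14\mathbb E_x[\psi_S(x)\pi(1|\ell,x)]$. Summing Lemma 6(c) over the levels gives the first bound.

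Couple the two level chains of $\pi$. From any common start, their discounted level distributions differ by at most $\delta_S^\pi/(1-\gamma)$ in total variation. The value $v^\pi(\ell)$ is the mass of level $L$ in such a distribution, so $|v_S^\pi-v_0^\pi|\le\delta_S^\pi/(1-\gamma)$.

We pass from $\Phi_S$ to $\Phi_0$ in three steps.

1. Replace the level distribution of $\pi'$. The sum over $a$ in (4) has norm at most 4, so this costs at most $8\delta_S^{\pi'}/(1-\gamma)$.
2. Replace $v_S^\pi$ by $v_0^\pi$ in (11). There $Q^\pi$ is $\gamma$ times a convex combination of two values of $v^\pi$, so this costs at most $2\delta_S^\pi/(1-\gamma)$.
3. Replace $q_S$ by $q_0$, both in (11) and in the law of $s'$. The expression is affine in $q_S(x,1)=q_0(x,1)+\psi_S(x)/4$, with a coefficient of norm at most 3 that no longer depends on $S$. So the change is $\mathbb E_x[\psi_S\tilde H]$ for a fixed $\tilde H$ with $\|\tilde H\|\le3/4$.

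By the first bound, Lemma 6(c) and Minkowski's inequality,
$$\big(\mathbb E_S\|\Phi_S-\Phi_0\|^2\big)^{1/2}\le\Big(\frac{5\sqrt L}{2(1-\gamma)}+1\Big)2^{-n/8}\le\Gamma .\qquad∎$$

### D.2 Proof of Theorem 3

**The assumptions.** Since $x$ is uniform under $\nu^*$, we have $\nu^*\le(L+1)\mu$. Let
$$w=\frac1n\Big(\frac2dI-\mathbf 1_S\mathbf 1_S^\top\Big).$$
Then $\|w\|\le1$ and $\langle w,xx^\top/d\rangle=(2-z^2)/(2n^2)$. By Lemma 6(a),
$$\operatorname{sign}(\Delta_S(x))\,\langle w,xx^\top/d\rangle\ge n^{-2}=\kappa .\tag{13}$$
The centered feature in (2) is $(a-\pi(1|s))\,xx^\top/d$. By (11),
$$A^\pi(s,a)=(a-\pi(1|s))\,c^\pi(\ell)\,\Delta_S(x)/4 .\tag{14}$$
Since $c^\pi|\Delta_S|/4\le1$, (13) implies (2) for every $\pi$.

**Part (i).** The policies $\pi_t$ ignore $\ell$. For each $x$, let $e_t(x)$ be the quantity in Lemma 2 for $r=q_S(x,\cdot)$ and $p_t=\pi_t(\cdot|x)$. By (11) and the positive homogeneity of $h$ in $A$,
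$$F_t(u_K)=\bar c^{\pi_t}\,\mathbb E_xe_t(x).$$
As in the proof of Theorem 1, $\|\theta_t\|\le\Lambda$. Lemmas 1 and 2, with (12), bound the expected deficit of $\pi_T$ by $O(\zeta\log^2K/c_{\min})$.

Take $K=n^{30}$, so that $\zeta=n^{-13/2}$. The bound is then $O(n^{-2}\log^2n)$, which is below $b/(2n)$ for large $n$. Lemma 7(b) completes this part.

**Part (ii).** First run the method on $\mathcal M_0$, with exact or Gaussian answers. Its queries and its output $\hat\pi$ are then independent of $S$. By Lemma 8, $\delta_S^{\hat\pi}\le b/2$ except with probability $\mathrm{poly}(n)2^{-n/4}$. Lemma 7(a) therefore bounds the expected return of this output in $\mathcal M_S$ by
$$1/n+\mathrm{poly}(n)\,2^{-n/4}.$$
It remains to compare this run with the real one.

For Gaussian answers, let $\mathbb P_0$ and $\mathbb P_S$ be the laws of the two transcripts, including the random seed. The chain rule and Lemma 8 give
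$$\mathbb E_S\,\mathrm{KL}(\mathbb P_0\|\mathbb P_S)\le2^{n/20}\,\frac{\Gamma^2}{2\tau^2}=\mathrm{poly}(n)\,2^{-n/10}.$$
By Pinsker's and Jensen's inequalities, the mean total variation distance is at most $\mathrm{poly}(n)2^{-n/20}$.

For accurate answers, reply $\Phi_0$ whenever $\|\Phi_S-\Phi_0\|\le\tau$, and reply $\Phi_S$ otherwise. Apply Markov's inequality and a union bound to the queries of the run on $\mathcal M_0$. The two runs coincide except with probability $2^{n/20}\Gamma^2/\tau^2=\mathrm{poly}(n)2^{-n/10}$.

In both cases $\mathbb EJ(\hat\pi)\le2/n$ for large $n$.

**Part (iii).** Suppose $\theta_t$ and $\theta$ are multiples of $I$. Then both policies are independent of the state. By (14), the policy gradient and $\nabla L^{\rm KL}(\theta)$ are linear combinations of $\mathbb E[xx^\top]=I$ and $\mathbb E[\Delta_S\,xx^\top]$. By Lemma 6(b), the latter equals $-\frac56I$.

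The Fisher operator is a multiple of $X\mapsto\mathbb E[\langle X,xx^\top\rangle xx^\top]$, which has $I$ as an eigenvector. Hence all four methods keep $\theta$ on the line spanned by $I$. A state-independent policy has $\bar q_S^\pi\le\frac12-b$, because $\mathbb E\Delta_S<0$. Lemma 7(a) applies. ∎

### D.3 Proof of Proposition 1

Let $\varsigma(y)=y/\sqrt{1+y^2}$ and $Z=\operatorname{sign}(\Delta_S(x))\,xx^\top/d$. Then $\|Z\|=1$, and $\langle w,Z\rangle\ge\kappa$ by (13).

Relative to the uniform policy $\pi_0$, we have $\rho-1=(2a-1)\,\varsigma(\langle\theta,xx^\top/d\rangle)$. By (3) and (14), the loss is
$$F(\theta)=\frac{\bar c^{\pi_0}}8\,\mathbb E_x\Big[|\Delta_S|\big(\epsilon-\varsigma(\langle\theta,Z\rangle)\big)_+\Big].$$
With $y_\epsilon=\varsigma^{-1}(\epsilon)>0$, its gradient is $\partial F(\theta)=-\mathbb E_x[\xi Z]$, where
$$\xi=\frac{\bar c^{\pi_0}}8\,|\Delta_S|\,\varsigma'(\langle\theta,Z\rangle)\,\mathbf 1\{\langle\theta,Z\rangle<y_\epsilon\}\ge0 .$$

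Project onto the ball of radius $B=(1+y_\epsilon)/\kappa$, and let $\theta^*=Bw$. Whenever $\xi>0$, we have $\langle\theta^*-\theta,Z\rangle\ge1$. On the ball, $\varsigma'(\langle\theta,Z\rangle)\ge(1+B^2)^{-3/2}$. Using $|\Delta_S|\ge1/6$,
$$\langle\partial F(\theta),\theta-\theta^*\rangle\ge\mathbb E_x\xi\ge\frac{c_{\min}}{48(1+B^2)^{3/2}}\Pr_x\big(\langle\theta,Z\rangle\le0\big).$$

Use the step size $B/\sqrt K$, and call the iterates $\theta^{(k)}$. The gradient estimates have norm at most 2. Telescoping $\|\theta^{(k)}-\theta^*\|^2$ gives
$$\frac1K\sum_{k<K}\big\langle\partial F(\theta^{(k)}),\theta^{(k)}-\theta^*\big\rangle\le\frac{5B}{2\sqrt K}+\frac{2B}K .$$
So $\hat\pi$ chooses the worse action with expected probability $O(B^4/(c_{\min}\sqrt K))$. This also bounds its expected deficit. For fixed $\epsilon$, a polynomial $K$ makes it at most $b/(2n)$, and Lemma 7(b) applies. ∎

## E Supplementary Related Works

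**Convergence of PPO-Clip.** Our starting point is the hinge-loss view and the state-wise improvement argument of Huang et al. (2024). Their neural algorithm computes a tabular target and fits it by regression, under realizability of all $Q$ functions. Algorithm 1 optimizes the clipped objective directly.

Jin, Li, and Wang (2024) and Döring et al. (2026) prove approximate stationarity. The sign-independent truncation considered by Döring et al. is advantage-linear. Su et al. (2026) include a learned critic, and Dai, Liu, and Wen (2026) treat regularized tabular policies. A. Huang et al. (2026) give global guarantees for KL-regularized variants with softmax linear policies, in which the regularizer controls the ratios.

**Lower Bounds for Policy Gradient.** Li et al. (2021) and A. Huang et al. (2026) prove exponential lower bounds for the plain policy gradient with tabular softmax policies. Natural-gradient or proximal updates avoid those obstacles. Theorem 3(ii) applies to these remedies as well.

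**RL as Classification.** Classification-based policy iteration (Lagoudakis and Parr 2003; Lazaric, Ghavamzadeh, and Munos 2010) and conservative policy iteration (Kakade and Langford 2002) also avoid representing values. They do so by calling a separate greedy-policy learner.

Mei et al. (2023) show that order-preserving features suffice for policy gradient in single-state bandits, under a further geometric condition. Theorem 3 shows that order preservation does not suffice in MDPs. Mousavi-Hosseini and Erdogdu (2026) analyze policy gradient under a margin condition with binary correctness rewards. Our lower bound exploits reward gaps that vary with the state.

**Correlational Queries.** The principle that a nonlinear loss can be more powerful than correlations comes from supervised learning. Feldman (2011) gives a superpolynomial correlational lower bound for conjunctions and shows that a nonlinear loss handles large-margin halfspaces. Chen et al. (2020) connect this to Massart noise. Joshi, Misiakiewicz, and Srebro (2024) characterize how the loss determines the complexity of gradient queries.

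Multiplying a low-degree polynomial by a parity is a standard way to build dual polynomials (Špalek 2008). Comparing a noisy run with a run on a null problem follows Abbe and Sandon (2020). The new elements here are the hard MDPs, the placement of PPO-Clip and PPO-KL on opposite sides of this divide, and the global convergence of the clipped objective under sign separability.
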